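# Memory–Regret Tradeoffs for Time-Varying Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-varying kernelized bandits, the drift of the reward function can be budgeted in the $\ell_\infty$ norm or in the RKHS norm. The lower bounds of Cai and Scarlett (2025) leave room for the second problem to be easier. We ask how much a learner must remember in order to profit from the stronger assumption. For every Matérn kernel, we show that memory is what separates the two norms. Under $\ell_\infty$ variation, polylogarithmically many bits suffice for near-optimal regret. Under RKHS variation, $T^{o(1)}$ bits cannot beat the $\ell_\infty$ regret exponent, whereas any polynomial number of bits does. When the dimension $d$ and smoothness $\nu$ satisfy $d\ge2\nu$, we determine the tradeoff up to logarithmic factors over a polynomial range of memory sizes. When $d\ge4\nu$ and $\nu\le3$, among other cases, we determine the entire curve beyond polylogarithmic memory.

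## 1 Introduction

A time-varying kernelized bandit asks a learner to track the maximizers of functions $f_1,\dots,f_T$ from noisy evaluations. Each function has bounded norm in a reproducing kernel Hilbert space (RKHS), and the sequence obeys

$$\sum_{t=1}^{T-1}\|f_{t+1}-f_t\|_\dagger\le\Delta,\qquad \dagger\in\{\infty,k\}.\tag{1}$$

We consider the Matérn kernel of smoothness $\nu$ on $[0,1]^d$, assume $1\le\Delta\le T$, and write

$$r=\frac d\nu,\qquad \rho=\frac\Delta T,\qquad \alpha=\min\{\nu,1\},\qquad a=\frac12+\frac1r+\frac r2 .$$

**Existing Bounds.** For $\dagger=\infty$, the minimax regret is $\widetilde\Theta(T\rho^{1/(3+r)})$ (Cai and Scarlett, 2025, Thm. 2; Iwazaki and Takeno, 2025). The upper bound also covers $\dagger=k$, because $\|f\|_\infty\le\|f\|_k$. For $\dagger=k$, Cai and Scarlett (2025, Thm. 3) prove the lower bounds $\Omega(T\rho^{1/(2+r)})$ when $r\ge1$ and $\Omega(T\rho^{1/3})$ when $r\le1$. They ask whether this case is ever strictly easier.

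Their hard instances draw a fresh function in every block of time, so nothing learned in one block is worth keeping. Yet an RKHS budget makes narrow features expensive to change, which suggests that its value lies in letting the learner reuse old discoveries. This leads to a question that appears not to have been asked: *how many bits must a learner keep to benefit from the RKHS budget, and what does each bit buy?*

**Contributions.** We show that polynomial memory is necessary and sufficient for a polynomial benefit, for all $(\nu,d)$. We also identify the exact exchange rate for rough kernels: having $S$ bits is equivalent to dividing $\Delta$ by $S^a$ in the $\ell_\infty$ rate. Table 1 summarizes the results.

| | $\ell_\infty$ variation | RKHS variation, $S$ bits |
|---|---|---|
| Lower bound (existing) | $T\rho^{\frac1{3+r}}$ | $T\rho^{\frac1{2+r}}+T\rho^{\frac13}$ |
| Lower bound (here) | | $T(\rho/S^a)^{\frac1{3+r}}$ |
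| Upper bound (here), all $(\nu,d)$ | $T\rho^{\frac1{3+r}}$ with $\mathrm{polylog}\,T$ bits | $T(\rho/S^{\alpha/d})^{\frac1{3+r}}$ |
| Upper bound (here), $d\ge2\nu$ | | $T(\rho/S^a)^{\frac1{3+r}}$ |

*Table 1: Regret up to logarithmic factors. The ranges of $S$ are given in Section 4.1.*

## 2 Related Work

**Time-Varying Kernelized Bandits.** Variation budgets for bandits go back to Besbes et al. (2014). Kernelized upper bounds were given by Zhou and Shroff (2021), Hong et al. (2023), and Iwazaki and Takeno (2025). Near-optimal rates for adversarial rewards were obtained by Iwazaki (2026) and Zhang et al. (2026). We know of no memory lower bound for time-varying kernelized bandits.

**Bandits with Bounded Memory.** Stationary bandits need very little memory, both with finitely many arms (Liau et al., 2018) and with Lipschitz rewards (Zhu and Huang, 2025). Like those algorithms, ours rescan the domain against successively refined thresholds. Memory does matter when batches are also limited (Huang et al., 2026; Lyu and Huang, 2026). Those proofs bound the information carried across batch boundaries, and ours similarly uses block boundaries, but our learner is fully adaptive. Xu and Zhao (2021) give small-memory algorithms for shifting regret. Srinivas et al. (2022) and Peng and Rubinstein (2023) prove memory–regret tradeoffs for expert advice.

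**Techniques.** Our lower bound combines bump functions, as in Scarlett et al. (2017) and Cai and Scarlett (2025), with the set-disjointness argument of Bar-Yossef et al. (2004). The algorithms use local polynomial approximation (Birman and Solomyak, 1967; for bandits, Liu et al., 2021), barycentric spanners (Awerbuch and Kleinberg, 2008), elimination under misspecification (Lattimore et al., 2020), and random-sign sketches (Charikar et al., 2002).

## 3 Problem Setup

Let $D=[0,1]^d$, and let $k$ be the Matérn kernel with smoothness $\nu$, a fixed length-scale, and $k(x,x)=1$. The functions $f_t$ are fixed in advance and satisfy $\|f_t\|_k\le B$ and (1). In round $t$, the learner picks $x_t\in D$ and observes $y_t=f_t(x_t)+z_t$, where the $z_t\sim\mathcal N(0,\sigma^2)$ are independent. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_D f_t-f_t(x_t)\Big).$$

The kernel, $d$, $B$ and $\sigma>0$ are treated as constants.

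An *$S$-bit algorithm* has states $w_t\in\{0,1\}^S$, with $w_1$ fixed, and acts by

$$x_t=\pi_t(w_t,\xi),\qquad w_{t+1}=\phi_t(w_t,y_t,\xi).$$

Here $\xi$ is an independent random seed, and $\pi_t,\phi_t$ are measurable maps that may depend on $T$, $\Delta$ and the constants. Let $\mathcal R_\dagger(S)$ be the minimax expected regret over such algorithms.

The free seed only strengthens our lower bound. In the upper bounds it can be replaced by $O(\log T)$ stored bits, following Newman (1991). Indeed, for a fixed seed, Pinsker's inequality makes the expected regret $O(T^{3/2})$-Lipschitz in $\max_t\|\cdot\|_\infty$. The admissible sequences have a $T^{-2}$-net of size $\exp(\mathrm{poly}\,T)$. By Hoeffding's inequality, drawing $\xi$ from a suitable list of $\mathrm{poly}(T)$ seeds therefore adds only $O(1)$ to the worst-case regret.

## 4 Main Results

We state the results in Section 4.1, compare them in Section 4.2, and outline the proofs in Section 4.3. Complete proofs are in the appendix.

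### 4.1 Theorem Statements

Let $S_0=C(\log T)^{C}$ for a sufficiently large constant $C$. The first result is a baseline.

**Theorem 1 ($\ell_\infty$ Variation).** *For all $(\nu,d)$ and $S\ge S_0$, we have $\mathcal R_\infty(S)=\widetilde\Theta(T\rho^{1/(3+r)})$.*

**Theorem 2 (RKHS Variation: Memory Helps).** *For all $(\nu,d)$ and $S_0\le S\le(T/\Delta)^{r/(6+2r)}$,*
$$\mathcal R_k(S)=\widetilde O\Big(T(\rho/S^{\alpha/d})^{\frac1{3+r}}\Big).$$

The next two theorems are our main results.

**Theorem 3 (RKHS Variation: Lower Bound).** *For all $(\nu,d)$ and $S\ge1$,*
$$\mathcal R_k(S)=\Omega\Big(T(\rho/S^a)^{\frac1{3+r}}+T\rho^{\frac1{2+r}}\Big).\tag{2}$$

**Theorem 4 (RKHS Variation: Matching Upper Bound).** *Suppose that $d\ge2\nu$, and let*
$$\beta=\max\Big\{a,\ \frac{1+r+a}{r-1},\ \frac12+\max\{\nu,1\}\Big(\frac12+\frac1r\Big)\Big\}.$$

*(i) The bound (2) is tight up to logarithmic factors for $S_0\le S\le(T/\Delta)^{1/(\beta(3+r)-a)}$.*

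*(ii) If $\beta=a$, it is tight up to logarithmic factors for all $S\ge S_0$. This holds whenever $d\ge4\nu$ and either $\nu\le3$ or $d\ge\nu(\nu+2)$.*

### 4.2 Comparisons of the Bounds

- **Memory separates the norms.** Let $\Delta=T^\gamma$ with $0\le\gamma<1$. If $S_0\le S=T^{o(1)}$, Theorems 1 and 3 give the same regret exponent for both norms. If $S\ge T^c$ for any $c>0$, Theorem 2 gives a strictly smaller exponent for the RKHS norm. Thus the question of Cai and Scarlett has opposite answers in the two memory regimes, for every $(\nu,d)$.

- **The existing lower bounds need polynomial memory to be attained.** For $r\ge1$, regret $\widetilde O(T\rho^{1/(2+r)})$ requires $\widetilde\Omega(S^*)$ bits, where $S^*=(T/\Delta)^{1/(a(2+r))}$. In case (ii), $\widetilde O(S^*)$ bits also suffice. For $r\le1$, regret $\widetilde O(\Delta^{1/3}T^{2/3})$ requires $\widetilde\Omega((T/\Delta)^{r/(3a)})$ bits.

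- **An example.** For $(\nu,d)=(\frac12,2)$, $(\frac32,6)$ or $(\frac52,10)$, and all $S\ge S_0$,
$$\mathcal R_k(S)=\widetilde\Theta\big(\Delta^{1/7}T^{6/7}S^{-11/28}+\Delta^{1/6}T^{5/6}\big),\qquad \mathcal R_\infty(S)=\widetilde\Theta\big(\Delta^{1/7}T^{6/7}\big).$$

### 4.3 Outline of Proofs

**Outline for Theorems 1 and 2.** We reduce regret minimization to repeatedly searching for a point above a threshold. Scanning the whole domain each time gives Theorem 1. For Theorem 2, we store a good point in each of $S$ regions. These points stay good for a long time, because RKHS drift is almost constant across a small region.

**Outline for Theorem 3.** We divide the domain into $\Theta(S)$ cells and hide permanent needles of height $\epsilon$ in a random subset. In each block, a new subset of cells is raised by $\epsilon$, and exactly one raised cell contains a needle. A learner that remembers the needles finds it quickly. An $S$-bit learner faces set disjointness and must search a constant fraction of the domain again.

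Since the needles share one norm budget, this search takes about $\epsilon^{-2-r}S^{-r/2}$ rounds. Changing the raised cells uses variation $\epsilon S^{1/2+1/r}$. Together, these give the exponent $a$.

**Outline for Theorem 4.** Over a block in which the function moves by $\epsilon S^{1/2+1/r}$, its *change* can be described in $\widetilde O(S)$ bits, although the function itself cannot. A linear sketch recovers this change. Every unsuccessful search then becomes a reusable certificate, and a cell is revisited only when it rises to a new record relative to the threshold. The $O(S)$ cells containing very narrow features are found by random sampling and stored separately.

## 5 Open Problems

Our bounds do not match when $d<2\nu$, or for large $S$ when $\beta>a$. Our algorithms also know $\Delta$, and we do not bound their running time.

(i) *Is (2) tight for all $S\ge S_0$ whenever $d\ge2\nu$?* One obstacle is that our sketch samples highly suboptimal points.

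(ii) *What replaces $a$ when $d<2\nu$?* For smooth kernels there may be cheaper ways to hide the maximizer than changing $S$ cells at once.

## 6 Conclusion

An RKHS variation budget improves the regret exponent precisely for learners with polynomial memory. For a broad family of Matérn kernels, we have determined the full tradeoff between memory and regret up to logarithmic factors.

# Appendix

## A Note on Notation

We take $T\ge2$ and rescale so that $B=1$, which gives $|f_t|\le1$. The notation $\widetilde O$ hides powers of $\log T$, and $\asymp$ means equality up to constants.

"With high probability" means with probability at least $1-T^{-c}$, for as large a constant $c$ as needed. We use polynomially many such events, so their failure adds $O(1)$ to the expected regret.

We prove the upper bounds for algorithms with a parameter $S\ge1$ that use $\widetilde O(S)$ bits. Running them with parameter $S/S_0$ gives the stated theorems.

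## B Tools for Proving the Bounds

### B.1 Approximation

The Matérn RKHS is the Sobolev space $H^s(D)$ with $s=\nu+d/2$, up to equivalence of norms (Wendland, 2005, Ch. 10). Let $\mathcal D_j$ be the set of closed dyadic cubes of side $2^{-j}$, which we say have *depth* $j$. Let $\mathcal P$ be the polynomials of degree less than $s$, and let $p=\dim\mathcal P$.

Write $|f|_Q$ for the order-$s$ Sobolev–Slobodeckij seminorm on $Q$, which is monotone in $Q$. Let $e_Q(f)=\inf_{P\in\mathcal P}\sup_Q|f-P|$. Then

$$\sum_{Q\in\mathcal D_j}|f|_Q^2\le C\|f\|_k^2,\qquad e_Q(f)\le C2^{-j\nu}|f|_Q\quad(Q\in\mathcal D_j).\tag{3}$$

The first inequality is superadditivity of the defining integrals. The second follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding, and scaling.

Fix $p$ points of $D$ that are unisolvent for $\mathcal P$. Their scaled copies in $Q$ are the *nodes* of $Q$, and $I_Qf\in\mathcal P$ interpolates $f$ at these nodes. The Lagrange polynomials are uniformly bounded on $Q$, so $\sup_Q|f-I_Qf|\le Ce_Q(f)$.

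If $\|x-x'\|_\infty\le u\le1$, the Matérn kernel satisfies $1-k(x,x')=O(u^{2\alpha}\log(e/u))$. The reproducing property then gives

$$|f(x)-f(x')|\le Cu^\alpha\sqrt{\log(e/u)}\,\|f\|_k.\tag{4}$$

Finally, let $f$ be a sum of at most $m$ disjointly supported translates of a fixed smooth bump, dilated to width $u\le1$. Its $H^q$ norm is $O(\sqrt m\,u^{d/2-q})$ for $q=0$ and $q=\lceil s\rceil$. Interpolating between these gives

$$\|f\|_k\le C\sqrt m\,u^{-\nu}.\tag{5}$$

### B.2 Measurements and Probes

Each algorithm has a target accuracy $\epsilon$, a power of two with $T^{-O(1)}\le\epsilon\le1$. The *levels* are $g=1,\frac12,\dots,\epsilon$. By (3), we can choose $J$ with $M:=2^{Jd}\asymp\epsilon^{-r}$ such that $e_Q(f_t)\le\epsilon$ for all $t$ and $Q\in\mathcal D_J$. We call these cubes *fine*.

Let $Lf=\sum_ic_if(z_i)$ with $\|c\|_1=O(1)$. To *measure $L$ at accuracy $\delta$*, spend $O(\delta^{-2}\log T)$ rounds playing $z_i$ with probability $|c_i|/\|c\|_1$, and average the values $\|c\|_1\,\mathrm{sign}(c_i)\,y_t$. With high probability, the result is within $\delta$ of the average of $Lf_t$ over those rounds. Clipping and rounding allow this to be done with $O(\log T)$ bits.

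We analyze the process in which every result is projected onto this error interval. It agrees with the actual process with high probability. The *cost* of a measurement is defined as $1/\delta$.

**Test$(z,\theta,\delta)$.** Measure the value at $z$ at accuracies $\delta'=1,\frac12,\dots,\delta$. Fail as soon as a result is below $\theta-2\delta'$, and pass otherwise.

The next procedure uses an integer constant $\kappa\ge1$, fixed in Appendix C.4. Set $C_0=p(2+\kappa)+\kappa$ and $C_1=4C_0+3$.

**Probe$(Q,\theta,g)$.** Set $\mathcal X=Q$. For $\delta=1,\frac12,\dots,g$:

1. Choose at most $p$ points $z_i\in\mathcal X$ and polynomials $\lambda_i$, with $|\lambda_i|\le1$ on $\mathcal X$, such that $P=\sum_iP(z_i)\lambda_i$ on $\mathcal X$ for all $P\in\mathcal P$. Such a spanner exists by maximizing a determinant.
2. Run Test$(z_i,\theta-4C_0\delta,\delta)$ for each $i$, and reject if any test fails. If all pass and $\delta=g$, return $z_1$.
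3. Let $\widehat P=\sum_i\widehat F_i\lambda_i$, where $\widehat F_i$ is the last result at $z_i$. Replace $\mathcal X$ by $\{x\in\mathcal X:\widehat P(x)\ge\theta-C_0\delta\}$, and reject if this set is empty.

The set $\mathcal X$ and the returned point are determined by $\widetilde O(1)$ stored bits.

**Lemma 1.** *Let $F$ be continuous with oscillation at most 2, and let $|\theta|,\|F\|_\infty=\widetilde O(1)$. Suppose that every measurement at a point $z$ at accuracy $\delta$ is within $\delta+v$ of $F(z)$. Then Probe$(Q,\theta,g)$ has the following properties.*

*(a) A returned point satisfies $F(z)\ge\theta-C_1g-v$.*

*(b) A point measured at accuracy $\delta'<1$ satisfies $F(z)\ge\theta-2C_1\delta'-v$.*

*(c) The total cost is $\widetilde O(1/g)$. If $v\le g$, it is $\widetilde O(1/\max\{g,\theta-\max_QF\})$.*

*(d) If $v\le g$, $e_Q(F)\le\kappa g$ and $\max_QF\ge\theta$, then a point is returned.*

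*Proof.* A point that survives accuracy $\delta'$ in a test with threshold $\theta'$ has $F(z)\ge\theta'-3\delta'-v$. This gives (a). It also gives (b), since the point survived accuracy $2\delta'$. There are $\widetilde O(1)$ measurements, all of accuracy at least $g$, so (b) implies (c).

For (d), note that a test passes whenever $F(z)$ is at least its threshold. Comparing with the best polynomial approximation gives
$$|\widehat P-F|\le p(2\delta+\kappa g)+\kappa g\le C_0\delta\quad\text{on }\mathcal X.$$
Hence the maximizer stays in $\mathcal X$. Every surviving point has $F\ge\theta-4C_0(\delta/2)$, so it passes its test in the next phase. The first-phase tests pass because $F\ge\theta-2$. ∎

### B.3 Reduction to Threshold Search

Time is divided into *epochs* of a fixed length $\tau$. To complete the last epoch, we set $f_t=f_T$ for $t>T$. Within an epoch, $F$ is its first function, $F^*=\max F$, and $v$ is its $\ell_\infty$ variation. Let $\Gamma$ be a sufficiently large multiple of $\log T$.

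An epoch starts with an arbitrary *incumbent* point and $\theta_0=-1$. For each level $g$, in decreasing order, it makes three calls to a routine Search$(\theta,g)$, each with $\theta=\theta_0+2\Gamma g$. If a call returns a point, that point becomes the incumbent and $\theta_0$ increases by $\Gamma g$. A call *errs* if it returns nothing although $F^*\ge\theta+\Gamma g$.

A measurement in a call is *safe* if its accuracy is some $\delta\ge g$ and its points satisfy $F(z)\ge\theta-\widetilde O(\delta)-3v$. The routine has *size $K$* if every call satisfies the following:

- Any returned point has $F(z)\ge\theta-\Gamma g-v$.
- Apart from $\widetilde O(K/\epsilon)$ rounds, the call plays the incumbent or makes safe measurements, whose total cost is $\widetilde O(K/\epsilon)$.
- The call lasts a fixed number $\widetilde\Theta(K/(\epsilon g))$ of rounds.

Safe measurements of that total cost fit into this many rounds, and unused rounds are filled with the incumbent. Thus $\tau=\widetilde\Theta(K/\epsilon^2)$.

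**Lemma 2.** *Suppose that the routine has size $K$. Suppose also that, for each $g$, the expected number of epochs with an error at level $g$ is $\widetilde O((\Delta+\epsilon T/\tau)/g)$. Then $\mathbb E[R_T]=\widetilde O(\epsilon T+K\Delta/\epsilon^2)$.*

*Proof.* The incumbent always satisfies $F\ge\theta_0-v$. Let $\bar g$ be the largest level with an error in the epoch, or 0 if there is none.

Suppose that a level $g>\bar g$ starts with $F^*-\theta_0\le6\Gamma g$, as level 1 does. Either all three calls succeed, or one returns nothing without erring. In both cases the level ends with $F^*-\theta_0\le3\Gamma g$. By induction, $F^*-\theta_0\le6\Gamma\max\{g,\bar g\}$ throughout every level $g$.

The regret of a round is at most $F^*-F(x_t)+2v$. Each round at level $g$ therefore contributes $\widetilde O(g+\bar g+v)$, with an additional $\widetilde O(1/\delta)$ per safe measurement and at most 2 per exceptional round. The regret of the epoch is thus $\widetilde O(\tau(\epsilon+\bar g+v))$.

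Summing over epochs and levels, and using $\Delta\ge1$, gives $\widetilde O(\epsilon T+\tau\Delta)$. ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 1 ($\ell_\infty$ Variation)

Let Search probe every fine cube in turn and return the first point found. This uses $\widetilde O(1)$ bits. By Lemma 1, it has size $M$ and can err at level $g$ only if $v>g$, which happens in at most $\Delta/g$ epochs.

Lemma 2 gives regret $\widetilde O(\epsilon T+\Delta\epsilon^{-2-r})$, and we take $\epsilon\asymp\rho^{1/(3+r)}$. The lower bound is Theorem 2 of Cai and Scarlett (2025). ∎

### C.2 Proof of Theorem 2 (Memory Helps)

Take $\epsilon\asymp(\rho/S^{\alpha/d})^{1/(3+r)}$. The assumption on $S$ gives $S^2=O(M)$. Divide $D$ into $m\asymp S$ equal dyadic *regions*, with $m\le M$. Set $n=\lceil m^{\alpha/d}\rceil$ and $K=M/n$. Then $n\le m=O(K)$ and $n\epsilon=O(1)$.

**The routine.** A *block* consists of $n$ epochs. During a block we store at most one *champion* $x_{c,\delta}$ for each region $c$ and level $\delta$, using $\widetilde O(S)$ bits in total. Let $C_2=C_1+2$.

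The champion $x_{c,1}$ is the center of $c$. To compute $x_{c,\delta}$ from $x'=x_{c,2\delta}$, take $l=2C_2,\dots,1,0$ in turn and run Probe$(Q,l\delta,\delta)$ on every fine cube of $c$. These probes measure $f(z)-f(x')$ in place of $f(z)$. Keep the first point returned, or $x'$ if there is none.

Search$(\theta,g)$ visits the regions in turn. In region $c$, for $\delta=1,\dots,g$, it computes $x_{c,\delta}$ if that champion is not stored, and runs Test$(x_{c,\delta},\theta-(C_2+1)\delta,\delta)$. A failure moves it to the next region, and a pass at $\delta=g$ returns the champion. The call gives up once it has computed $\lceil mg/(n\epsilon)\rceil$ champions.

**Size.** Testing the champions costs $\widetilde O(m/g)$, and computing one costs $\widetilde O(M/(mg))$. The total is $\widetilde O(K/\epsilon)$.

When a champion is computed, $x'$ has just passed its test, so $F(x')\ge\theta-O(\delta)-v$. Lemma 1(b), applied to $F-F(x')$ with drift $2v$, shows that these measurements are safe. The tests of champions are also safe, and a returned point has $F\ge\theta-(C_2+4)g-v$. Hence the routine has size $K$.

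**Errors.** Let $F_0$ be the first function of a block, and let $V$ be the block's RKHS variation. Let $v'$ be the largest oscillation of $f_t-F_0$ on a region during the block. By (4), $v'=\widetilde O(V/n)$.

We claim that $x_{c,\delta}$ is $C_2\delta$-optimal for $F_0$ in $c$ whenever $v'\le\delta$. This is trivial for $\delta=1$. Inductively, $F'=F_0-F_0(x')$ has $\max_cF'\in[0,2C_2\delta]$. Apply Lemma 1 to $F'$ with drift $v'$. A point is returned at some $l\ge\lfloor\max_cF'/\delta\rfloor$, and its value is at least $\max_cF'-(C_1+2)\delta$. This proves the claim.

If $v,v'\le g$ and $F^*\ge\theta$, the champions of the maximizer's region therefore pass all their tests. An error at level $g$ thus requires $v>g$, or $v'>g$, or a call that gives up.

The first two cases cover $\widetilde O(\Delta/g)$ epochs. A block has $\widetilde O(m)$ champions, so the third case occurs $\widetilde O(n\epsilon/g)$ times per block. There are at most $T/(n\tau)+1$ blocks. Lemma 2 now gives regret $\widetilde O(\epsilon T+\Delta\epsilon^{-2-r}/n)=\widetilde O(\epsilon T)$. ∎

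### C.3 Proof of Theorem 3 (Lower Bound)

The second term of (2) follows from Theorem 3 of Cai and Scarlett (2025), since $\rho^{1/3}\ge\rho^{1/(2+r)}$ when $r\le1$. It dominates the first term unless $\rho S^{a(2+r)}\le1$, so we assume this inequality.

**Construction.** Fix a small constant $\eta$, then a smaller constant $c$, and set $\epsilon=c(\rho/S^a)^{1/(3+r)}$. Then $\epsilon S^a\le c$.

Divide $D$ into $m\asymp S$ equal cubic *cells*, with $S\le\eta m$. Divide the concentric half-size cube of each cell into $N$ equal cubic *sites*. We use scaled copies of two fixed smooth $[0,1]$-valued functions:

- The *plateau* $\psi_i$ is supported inside cell $i$ and equals 1 on its sites.
- The *needle* $\varphi_{i,u}$ is supported inside site $(i,u)$ and has maximum 1.

For $X,Y\in\{0,1\}^m$ and $U\in[N]^m$, let
$$f_{X,Y,U}=\epsilon\sum_{i=1}^m\big(X_i\varphi_{i,U_i}+Y_i\psi_i\big).$$
By (5), its norm is at most $C\epsilon\sqrt m\,(mN)^{1/r}$. Choose $N$ as the largest $d$-th power of an integer for which this is at most 1. Since $\epsilon m^{1/2+1/r}=O(c)$, taking $c$ small gives $N\ge2$, $mN\asymp(\epsilon\sqrt m)^{-r}$, and $\epsilon\le\eta\sigma$.

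Set $n_0=\lceil\eta^2\sigma^2/\epsilon^2\rceil$, and use blocks of length
$$\tau=\lfloor\eta mN\rfloor\,n_0\asymp\epsilon^{-2-r}S^{-r/2}.$$
The implied constants do not depend on $c$, and $\tau\ge2n_0$. If $\tau>T$, then $\epsilon=O(T^{-1/(2+r)})$, and the second term of (2) again suffices. We therefore assume $\tau\le T$.

Define a distribution $P_0$ independently across $i$. Toss a fair coin $E_i$. If $E_i=0$, set $X_i=0$ and draw $Y_i$ uniformly. If $E_i=1$, set $Y_i=0$ and draw $X_i$ uniformly. Let $P^i_{bb'}$ be obtained by overwriting $(X_i,Y_i)$ with $(b,b')$, and let $P_*=\frac1m\sum_iP^i_{11}$.

The environment draws $U$ uniformly and draws $X$ from its marginal under $P_*$. Both remain fixed. In each block it draws a fresh $Y$ from $P_*(\cdot\mid X)$ and uses $f_{X,Y,U}$. Only the plateaus change, so by (5) the total variation is
$$O\big((T/\tau)\,\epsilon S^{1/2+1/r}\big)=O(T\epsilon^{3+r}S^a)=O(c^{3+r}\Delta),$$
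which is at most $\Delta$ for small $c$. It remains to show that every complete block has expected regret at least $\epsilon\tau/4$.

**Step 1: Representing the noise.** Fix a block. Give each site, independently, two i.i.d. sequences $Z^0_l\sim\mathcal N(0,\sigma^2)$ and $Z^1_l\sim\mathcal N(\epsilon,\sigma^2)$. The laws of their first $n_0$ terms have total variation distance at most $\sqrt{n_0}\,\epsilon/(2\sigma)\le\eta$. Couple the sequences so that these terms all agree with probability at least $1-\eta$.

On the $l$-th visit of the block to site $(i,u)$, at a point $x$, generate
$$y_t=\epsilon Y_i+\varphi_{i,u}(x)Z^e_l+\sqrt{1-\varphi_{i,u}(x)^2}\;z_t,\qquad e=X_i\mathbf 1\{U_i=u\}.$$
This has the correct law. Outside the sites, use the ordinary observation, which does not involve $X$ or $U$.

A site is *opened* when it is visited and either its coupling has failed or $l>n_0$. The bit $e$ is needed only at opened sites. At most $q$ sites are opened, where $q$ is $\tau/n_0$ plus the number of failed couplings. Thus $\mathbb E[q]\le2\eta mN$. Define
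$$H=\{i:\text{site }(i,U_i)\text{ is opened}\}.$$

Let $\omega$ collect $U$, the seed, all noise variables, and the auxiliary uniform variables used to draw the earlier vectors $Y$ given $X$. Then $\omega$ is independent of the current pair $(X,Y)$. The state $w^\circ$ at the start of the block is a function of $(X,\omega)$, which we extend arbitrarily to $X=0$. We can now run the block under any of the above laws for $(X,Y)$.

**Step 2: Few needle sites are opened under $P_0$.** Condition on $X$, $Y$, and all of $\omega$ except $U$. For a fixed initial state $w$, the run is determined by at most $q$ adaptive questions of the form "is $U_i=u$?".

Call a question *early* if fewer than $N/2$ previous questions concerned the same cell. Given the past, an early question is answered yes with probability at most $2/N$. The number $G_w$ of such answers therefore satisfies $\mathbb E[2^{G_w}]\le(1+2/N)^q$. By Jensen's inequality,
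$$\mathbb E\max_wG_w\le\log_2\sum_w\mathbb E[2^{G_w}]\le S+3q/N.$$
At most $2q/N$ cells receive a question that is not early. Hence
$$\mathbb E_0|H|\le S+5\,\mathbb E[q]/N\le11\eta m.\tag{6}$$

Let $\Pi=(w^\circ,H,(X_i)_{i\in H})$. By (6) and concavity of the binary entropy $H_2$, its entropy under $P_0$ is at most $\eta'm$ bits, where $\eta'=12\eta+H_2(11\eta)$.

**Step 3: Disjointness.** For fixed $\omega$, the pairs $(X,Y)$ producing a given value $\Pi=(w,H,\chi)$ form a product set. The condition on $X$ is that $w^\circ=w$ and $X_H=\chi$. For the condition on $Y$, start the run from $w$, with $e=\chi_i$ at $(i,U_i)$ for $i\in H$ and $e=0$ elsewhere. This run must open $(i,U_i)$ exactly for $i\in H$.

We now follow Bar-Yossef et al. (2004). Let $\mathsf h^2(P,P')=1-\int\sqrt{dP\,dP'}$, and let $\mathcal L^i_{bb'}$ be the law of $(\omega,E_{-i},\Pi)$ under $P^i_{bb'}$. Given $(\omega,E_{-i})$, the vectors $X_{-i}$ and $Y_{-i}$ are independent. The probability of each value of $\Pi$ thus factors into a function of $b$ times a function of $b'$. Consequently,
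$$\mathsf h(\mathcal L^i_{00},\mathcal L^i_{11})=\mathsf h(\mathcal L^i_{01},\mathcal L^i_{10})\le\mathsf h(\mathcal L^i_{00},\mathcal L^i_{01})+\mathsf h(\mathcal L^i_{00},\mathcal L^i_{10}).$$

If a fair bit selects between two laws, its mutual information with the resulting sample is at least their squared Hellinger distance (Bar-Yossef et al., 2004, Lemma 6.2). Under $P_0$, the pairs $(X_i,Y_i)$ are independent given $(\omega,E)$. Therefore
$$\begin{aligned}\eta'm&\ge\sum_iI(X_i,Y_i;\Pi\mid\omega,E)\\&\ge\frac12\sum_i\big[\mathsf h^2(\mathcal L^i_{00},\mathcal L^i_{01})+\mathsf h^2(\mathcal L^i_{00},\mathcal L^i_{10})\big]\ge\frac14\sum_i\mathsf h^2(\mathcal L^i_{00},\mathcal L^i_{11}).\end{aligned}$$

Total variation distance is at most $\sqrt2\,\mathsf h$. Also, $P^i_{00}(i\in H)\le2P_0(i\in H)$, because $P_0(X_i=Y_i=0)=\frac12$. Together with (6), this gives
$$\frac1m\sum_iP^i_{11}(i\in H)\le22\eta+\sqrt{8\eta'}\le\frac12$$
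for sufficiently small $\eta$.

**Step 4: Regret.** Under $P^i_{11}$, the maximum is $2\epsilon$, and the function is at most $\epsilon$ outside site $(i,U_i)$. If $i\notin H$, this site is visited at most $n_0\le\tau/2$ times. The block thus has expected regret at least $\epsilon\tau/4$. Summing over the complete blocks gives $\mathbb E[R_T]\ge\epsilon T/8$. ∎

### C.4 Proof of Theorem 4 (Matching Upper Bound)

Let $\epsilon$ be $(\rho/S^a)^{1/(3+r)}$ rounded down to a power of two. The range of $S$ in part (i) ensures $\epsilon S^\beta\le1$. Set
$$n=\lceil S^{1/2+1/r}\rceil,\qquad K=\epsilon^{-r}S^{-a}.$$
Choose $j_1\le J$ with $2^{-j_1\nu}\asymp\epsilon\sqrt S$. The cubes of $\mathcal D_{j_1}$ are now the *cells*, and we fix an ordering of them. There are $O(nK)$ cells, each containing $O(S^{r/2})$ fine cubes. The three terms defining $\beta$ give, respectively,
$$\epsilon M=O(K),\qquad S^{1+r}\le\epsilon K,\qquad n2^{-j_1\alpha}=O(1).\tag{7}$$
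We also have $n\epsilon=O(1)$, and $n=O(S)$ since $r\ge2$.

A *block* consists of $n$ epochs. A *period* consists of $\lceil1/(n\epsilon)\rceil$ blocks, and hence $\Theta(1/\epsilon)$ epochs. Each level has its own data structures, so fix a level $g$. With variation measured in the RKHS norm, we call:

- an interval of rounds *calm* if its variation is at most $g$;
- a block *good* if its variation is at most $ng$;
- a period *good* if its variation is at most $g/\epsilon$.

All but $O(\Delta/g)$ epochs are calm and lie in a good block of a good period. We only need to count errors in those epochs. Write $\mu_t(Q)=\max_Qf_t$.

#### Tracking the drift

**Lemma 3.** *There is a tracker, restarted in each block, that uses $\widetilde O(S)$ bits and $\widetilde O(S^{1+r}/g^2)$ rounds per run. Each run outputs a function $h$ on the cells, and all outputs of the block remain available.*

*Suppose that the run times are independent of the tracker's own randomness. In a good block, with high probability, every run contained in a calm interval satisfies*
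$$|h(Q)+c_Q-\mu_t(Q)|\le\Lambda g\tag{8}$$
*for all cells $Q$ and all $t$ in that interval. Here $\Lambda=O(\log T)$, and the numbers $c_Q$ depend only on the block's first function and first run.*

*Proof.* Let $j_0$ be the least depth with $2^{j_0\nu}\ge n$. For every cube of depth $j\le j_0$ and each of its nodes $z$, define a *coefficient* $L_qf=f(z)-I_{Q'}f(z)$, where $Q'$ is the parent cube. At depth 0, omit the second term. There are $O(S^{1+r/2})$ coefficients.

Let $V_q=\sum_t|L_q(f_{t+1}-f_t)|$, summed over the block. In a good block, Minkowski's inequality and (3) give
$$\sum_{q\text{ of depth }j}V_q^2=O(n^2g^24^{-j\nu}).\tag{9}$$

*Sketching.* A run measures each coefficient in turn at accuracy $gS^{-r/4}$. Let $u$ be its vector of results minus that of the first run.

Call a depth *shallow* if $2^{jd}\le S$, and *deep* otherwise. At shallow depths we store the results directly and set $\hat u_q=u_q$. For the deep part $u'$, we use a matrix $\Phi$ of independent random signs with $R=\lceil CS\log T\rceil$ rows. We keep the sketch of the first run, obtain $\Phi u'$ by linearity, and set $\hat u'=\Phi^\top\Phi u'/R$.

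The vector $u'$ is independent of $\Phi$, and (9) gives
$$\|u'\|_2^2=O\big(n^2g^2S^{-2/r}+S^{1+r/2}g^2S^{-r/2}\big)=O(Sg^2).$$
Each error $\hat u_q-u_q$ is sub-Gaussian with variance proxy at most $\|u'\|_2^2/R$. Hence all these errors are at most $g$ with high probability.

*Storing the history.* Maintain values $\tilde u_q$, initially zero. After each run, overwrite $\tilde u_q$ with $\hat u_q$ if they differ by more than $5g$, and log the change.

Up to an offset fixed by the first run, $\hat u_q$ is within $2g$ of the average of $L_qf_t$ during its measurement. An overwrite therefore requires that average to have moved by more than $g$ since the previous overwrite, or since the first run. There are thus at most $\sum_q\lfloor V_q/g\rfloor$ overwrites.

By (9) and Cauchy–Schwarz, each shallow depth contributes $O(n2^{j(d/2-\nu)})=O(S)$, where we use $d\ge2\nu$. The deep coefficients contribute at most $\sum_qV_q^2/g^2=O(S)$. We cap the log at $O(S\log T)$ entries and stop overwriting if it fills. On the above event, this does not happen in a good block.

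*Output.* Fix a point $x_Q\in Q$ that lies on no dyadic boundary. Let $\ell_Q(f)$ be the value at $x_Q$ of the depth-$j_0$ interpolant. Telescoping over the ancestors writes $\ell_Q(f)$ as a combination of $O(\log T)$ coefficients with bounded weights. Define $h(Q)$ as the same combination of the $\tilde u_q$.

In a calm interval, $h(Q)$ equals $\ell_Q(f_t)$ up to a fixed offset and an error $O(g\log T)$. Let $F_0$ be the first function of the block. By (3) and the choice of $j_0$,
$$\ell_Q(f_t)-\ell_Q(F_0)=(f_t-F_0)(x_Q)+O(g).$$
By (4) and (7),
$$\mu_t(Q)-\max_QF_0=(f_t-F_0)(x_Q)+O(g\log T).$$
Combining these three estimates proves (8). ∎

#### Rough cells

We maintain a *list* of cells, emptied at the start of each period. To *inspect* a cell $Q$, measure $f(z)-I_Qf(z)$ at accuracy $g$ for every node $z$ of every fine cube in $Q$. Add $Q$ to the list if some result exceeds $2g$ in absolute value. Whatever the drift, this can happen only if $e_Q(f_t)=\Omega(g)$ at some round of the inspection.

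Conversely, suppose that no result exceeds $2g$, in a calm epoch of a good block. On each fine cube $Q'\subseteq Q$,
$$F-I_QF=(F-I_{Q'}F)+I_{Q'}(F-I_QF)=O(g).$$
By (3) and (7), $e_Q(f_t)$ changes by only $O(2^{-j_1\nu}ng)=O(g)$ during the block. Thus $e_Q(f_t)\le\kappa g$ throughout the block, for a constant $\kappa$ that does not depend on Probe. This is the constant used in Appendix B.2.

Call $Q$ *rough* in a block if $e_Q(f_t)>\kappa g$ at some round of that block. We have shown that inspecting a rough cell, in a calm epoch of a good block, adds it to the list.

In a good period, let $A_Q=\max_t|f_t|_Q$, with the maximum taken over the period. Minkowski's inequality and (3) give
$$\sum_QA_Q^2=O(g^2/\epsilon^2).\tag{10}$$
By (3), a cell that is ever rough or listed has $A_Q=\Omega(g/(\epsilon\sqrt S))$. There are therefore $O(S)$ such cells. We give the list this capacity, so it never overflows in a good period.

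#### The routine

Let $W=\lceil CKg/\epsilon\rceil$ for a large constant $C$, and let $\lambda=\lceil C\log T\rceil$. A call Search$(\theta,g)$ has three stages of fixed length. All probes use $(\theta,g)$.

1. **List.** Probe every fine cube of every listed cell.

2. **Audit.** Repeat $W$ times: draw $j$ uniformly from $\{j_1,\dots,J\}$ and probe a uniformly random cube of $\mathcal D_j$. If this returns a point, inspect the cell containing that cube.

3. **Sweep.**
   - Run the tracker to obtain $h$, and set $G(Q)=\lfloor(\theta-h(Q))/g\rfloor$. Call $Q$ *cleared* if some earlier record $(G',Q')$ of this block has $Q<Q'$ and $G'(Q)\le G(Q)$.
   - Divide the rest of the stage into $8n$ equal *slots*. Assign each uncleared cell to $\lambda$ independent uniformly random slots. In each slot, probe the assigned cells in order until the cost reaches a cap of $\widetilde O(K/(n\epsilon))$, specified below.
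   - Each slot also has room for one tracker run. Perform such a *check run* in $\lambda$ independent uniformly random slots.
   - Let $Q^\circ$ be the first cell left unprobed in one of its slots, or $\infty$ if there is none. If every check run agrees with $h$ to within $2\Lambda g$ on all cells, save the *record* $(G,Q^\circ)$.

The first point returned by any probe is the output of the call. All later probes are then skipped, and no record is saved. The tracker runs take place regardless, so their times satisfy the assumption of Lemma 3.

A record is specified by $\theta$, $Q^\circ$ and the index of a tracker run. There are at most $3n$ records per block, and slot assignments are read from the seed. The total memory over all levels is therefore $\widetilde O(S)$.

By Lemma 1 and (7), the probes are safe and cost $\widetilde O(K/\epsilon)$ in total. The inspection and tracker runs take $\widetilde O(S^{1+r}/g^2)=\widetilde O(K/\epsilon)$ rounds. The room reserved in the slots totals $\widetilde O(n\epsilon K/g^2)=\widetilde O(K/(\epsilon g))$ rounds. Thus the routine has size $K$.

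#### Counting errors

**Step 1: Records are valid.** In a good block, with high probability, every record $(G,Q^\circ)$ and every non-rough cell $Q<Q^\circ$ satisfy
$$gG(Q)\ge c_Q-(3\Lambda+1)g.\tag{11}$$
This includes records made in epochs that are not calm.

If $Q$ was cleared, (11) follows by induction from the earlier record. Otherwise, let $\mu$ be a median of $\mu_t(Q)$ over the first rounds of the $8n$ slots. At most $n$ slots are not calm. Hence at least $3n$ calm slots start with $\mu_t(Q)\ge\mu$, and at least $3n$ start with $\mu_t(Q)\le\mu$. These sets depend only on the function sequence.

With high probability, $Q$ is assigned to a slot of the first kind, and some check run $h'$ lies in a slot of the second kind. The probe of $Q$ rejected, so Lemma 1(d) gives $\mu<\theta$. Then (8) gives $h'(Q)+c_Q\le\theta+\Lambda g$. Since $h(Q)\le h'(Q)+2\Lambda g$, we obtain (11).

From now on, we count only calls in calm epochs of good blocks of good periods. In such a call, (8) shows that the check runs agree with $h$, so an unsuccessful call saves a record. If $Q^\circ=\infty$, then (8) and (11) give
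$$\max_QF\le\theta+(4\Lambda+1)g<\theta+\Gamma g$$
for every non-rough cell. Fix a maximizer of $F$. An error therefore requires either an unfinished sweep ($Q^\circ<\infty$) or that this maximizer lies in a rough cell.

**Step 2: Unfinished sweeps.** Give each uncleared cell the weight
$$\mathrm{wt}(Q)=\frac1{\max\{1,\ G(Q)-c_Q/g-\Lambda\}}.$$
By (8), $\theta-\max_QF\ge gG(Q)-c_Q-\Lambda g$. Lemma 1(c) then bounds the cost of probing $Q$ by $\widetilde O(\mathrm{wt}(Q)/g)$.

Consider the longest initial segment of uncleared cells with total weight at most $W$. It is determined before the slots are drawn. By a Chernoff bound, with high probability every slot receives weight $O(\lambda W/n+\log T)$ from this segment. The corresponding cost is $\widetilde O(K/(n\epsilon))$, and we set the cap above it. The entire segment is then probed.

If $Q^\circ<\infty$, the uncleared cells before $Q^\circ$ thus have weight at least $W-1$. Rough cells contribute $O(S)$, and $K\ge S$. For large $C$, the non-rough cells therefore contribute at least $W/2$.

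Now fix a non-rough cell $Q$. Across the records in which it is uncleared and precedes $Q^\circ$, the integers $G(Q)$ strictly decrease. There are at most $3n$ of them, and they satisfy (11). The weights of $Q$ therefore sum to $O(\Lambda+\log n)$ over the block.

There are $O(nK)$ cells, so the number of unsuccessful calls with an unfinished sweep is
$$\widetilde O(nK/W)=\widetilde O(n\epsilon/g)\quad\text{per block}.\tag{12}$$

**Step 3: Maximizers in rough cells.** For a rough cell $Q$, let $j(Q)\in[j_1,J]$ be the least depth at which all its subcubes $Q'$ satisfy $e_{Q'}(f_t)\le g$ throughout the period. Roughness gives $j(Q)>j_1$. Minimality and (3) then give $2^{j(Q)d}=O((A_Q/g)^r)$.

An audit draw selects a given cube of this depth with a probability $\pi_Q$ satisfying $1/\pi_Q=\widetilde O((A_Q/g)^r)$.

Consider a call with $F^*\ge\theta$ whose maximizer lies in $Q$. If $Q$ is listed, the first stage returns a point. Otherwise, fix a depth-$j(Q)$ subcube containing the maximizer, and call it the *target*. Drawing the target ends the audit, by Lemma 1(d), and causes $Q$ to be listed. Conditionally on the history before the call,
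$$\Pr(\text{target is drawn})=\pi_Q\sum_{i=1}^W\Pr(\text{draw }i\text{ is made})\ge W\pi_Q\Pr(\text{the call errs}).$$

A cell is added to the list at most once per period. The expected number of errors attributable to $Q$ is thus at most $1/(W\pi_Q)$. Since $r\ge2$, (10) gives $\sum_Q(A_Q/g)^r=O(\epsilon^{-r})$. Using (7), the expected number of these errors is
$$\widetilde O(M/W)=\widetilde O(1/g)\quad\text{per period}.\tag{13}$$

**Step 4: Conclusion.** There are at most $T/(n\tau)+1$ blocks and $\epsilon T/\tau+1$ periods. Adding (12), (13), and the $O(\Delta/g)$ epochs set aside earlier verifies the hypothesis of Lemma 2. Therefore
$$\mathbb E[R_T]=\widetilde O\big(\epsilon T+\Delta\epsilon^{-2-r}S^{-a}\big)=\widetilde O(\epsilon T),$$
which proves part (i).

**Last part of the theorem.** If $\beta=a$, the range in part (i) extends to $S^*$, where the two terms of (2) are equal. Running the algorithm with parameter $\min\{S/S_0,S^*\}$ covers all $S\ge S_0$.

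It remains to check the sufficient conditions for $\beta=a$. If $r\ge4$, then $(r-2)a\ge2a\ge1+r$, so the second term defining $\beta$ is at most $a$. The third term is at most $a$ exactly when $\max\{\nu,1\}\le(r^2+2)/(r+2)$. For $r\ge4$, this ratio is at least $\max\{3,r-2\}$, which covers both $\nu\le3$ and $d\ge\nu(\nu+2)$. ∎
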